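# The Rate Of Convergence, Up To Logarithms, Of The Empirical Distribution Of Null Canonical Correlation Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathbf X$ and $\mathbf Y$ be independent real random matrices of sizes $p_1\times n$ and $p_2\times n$, each with i.i.d. entries from a fixed non-degenerate distribution, and let $p_i/n\to c_i\in(0,1)$. We study the Kolmogorov distance between the empirical distribution of the sample canonical correlation coefficients and Wachter's law with parameters $p_1/n$ and $p_2/n$. With no moment condition, its order is shown to be

$$\varepsilon_n=\frac1n+a_nb_n$$

up to a power of $\log n$, where $na_n$ and $nb_n$ are the expected sample kurtoses of a row of $\mathbf X$ and a row of $\mathbf Y$. The upper bound holds almost surely and in expectation, and the lower bound holds in expectation. In particular, finite third moments give the rate $1/n$ up to logarithms, and so does a finite fourth moment in just one of the two matrices. For tail indices $\alpha,\beta\in(2,4)$ the expected distance is $n^{-\min\{1,(\alpha+\beta)/2-2\}+o(1)}$.

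**Keywords:** Canonical correlation coefficients; Wachter's law; Rate of convergence; Heavy tails; Method of characteristics.

# 1 Introduction

Canonical correlation analysis measures the linear association between two sets of variables. Let $n$ observations of the two sets form the columns of a $p_1\times n$ matrix $\mathbf X$ and a $p_2\times n$ matrix $\mathbf Y$. The sample canonical correlation coefficients $r_1\ge\dots\ge r_{p_1}$ are the square roots of the eigenvalues of

$$\mathbf S_{xy}=(\mathbf X\mathbf X^T)^{-1}\mathbf X\mathbf Y^T(\mathbf Y\mathbf Y^T)^{-1}\mathbf Y\mathbf X^T,\tag{1.1}$$

with inverses taken in the Moore–Penrose sense. Their empirical distribution is

$$F_n(r)=\frac1{p_1}\#\{i:r_i\le r\}.\tag{1.2}$$

For independent Gaussian data with $p_i/n\to c_i$, Wachter (1980) found the limit $W_{c_1,c_2}$ of $F_n$. It has density

$$\frac{\sqrt{(r_+^2-r^2)(r^2-r_-^2)}}{\pi c_1r(1-r^2)}\quad\text{on }[r_-,r_+],\qquad r_\pm=\Big|\sqrt{c_1(1-c_2)}\pm\sqrt{c_2(1-c_1)}\Big|,\tag{1.3}$$

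an atom $(1-c_2/c_1)_+$ at $0$, and an atom $(c_1+c_2-1)_+/c_1$ at $1$. Yang and Pan (2012) proved almost sure convergence to the same limit for centred i.i.d. entries of finite variance, without a rate. Under fourth moment conditions, Yang and Pan (2015) obtained central limit theorems for linear statistics, and Zhang (2023) found the limit under correlated alternatives. Bykhovskaya and Gorin (2024) survey the subject.

The closest quantitative result is the rigidity estimate of Yang (2022, Theorem 2.5 and Corollary 2.6). It assumes moments of order greater than four, or truncated entries with essentially bounded fourth moments. When $c_1\ne c_2$ and $c_1+c_2<1$, it gives a Kolmogorov distance of at most $n^{-1+o(1)}$. It also locates individual eigenvalues and allows non-identical distributions, neither of which is considered here. We know of no earlier determination of the rate below the fourth moment.

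This paper determines the rate, up to logarithms, for every pair of non-degenerate entry distributions. Let $\mathbf 1=(1,\dots,1)^T\in\mathbb R^n$ and $J=I-\mathbf 1\mathbf 1^T/n$. If $x_i\in\mathbb R^n$ is the $i$th row of $\mathbf X$, put $\hat x_i=Jx_i/\|Jx_i\|$. If $Jx_i=0$, take instead an independent uniform unit vector of $\mathbf 1^\perp$. Define $\hat y_i$ in the same way, and set

$$a_n=\mathbb E\|\hat x_1\|_4^4,\qquad b_n=\mathbb E\|\hat y_1\|_4^4,\qquad\varepsilon_n=\frac1n+a_nb_n.\tag{1.4}$$

Both $a_n$ and $b_n$ lie in $[1/n,1]$. Write $W_n=W_{p_1/n,\,p_2/n}$ and $\|F_n-W_n\|=\sup_r|F_n(r)-W_n(r)|$.

**Theorem 1.** *Assume that*

*(a) the entries $X_{ij}$ of $\mathbf X$ are i.i.d. and real, with a distribution that does not depend on $n$ and is not a point mass;*

*(b) the same holds for the entries $Y_{ij}$ of $\mathbf Y$;*

*(c) $p_1/n\to c_1$ and $p_2/n\to c_2$, where $c_1,c_2\in(0,1)$;*

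*(d) $\mathbf X$ is independent of $\mathbf Y$.*

*Then there is a constant $M$ such that, for all large $n$, with probability at least $1-e^{-(\log n)^2/2}$,*

$$\|F_n-W_n\|\le\min\big\{(\log n)^{165}\varepsilon_n,\ M\varepsilon_n^{1/3}\big\}.\tag{1.5}$$

*In the other direction, for all large $n$,*

$$\mathbb E\|F_n-W_n\|\ge\varepsilon_n/M.\tag{1.6}$$

For entries of mean zero and variance one, $a_n$ has the order of $\mathbb E\min(X_{11}^4/n,\,n)$; see Lemma 5 in the Appendix. That lemma and the Borel–Cantelli lemma give the following.

**Corollary 1.** *Assume (a)–(d).*

*(i) If $\mathbb E|X_{11}|^\alpha$ and $\mathbb E|Y_{11}|^\beta$ are finite, where $\alpha,\beta\in[2,4]$, then almost surely*

$$\|F_n-W_n\|=O\big((\log n)^{165}\,n^{-\min\{1,(\alpha+\beta)/2-2\}}\big).$$

*(ii) If $\mathbb EY_{11}^4<\infty$, then $\|F_n-W_n\|=O((\log n)^{165}/n)$ almost surely, with no moment condition on $X_{11}$.*

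*(iii) If $\mathbb P(|X_{11}|>u)\asymp u^{-\alpha}$ and $\mathbb P(|Y_{11}|>u)\asymp u^{-\beta}$ as $u\to\infty$, where $\alpha,\beta\in(2,4)$, then*

$$\mathbb E\|F_n-W_n\|=n^{-\min\{1,(\alpha+\beta)/2-2\}+o(1)}.$$

**Remark 1.** A finite variance in either matrix gives $\varepsilon_n\to0$, so (1.5) contains the theorem of Yang and Pan (2012). The tails of the two matrices enter only through the product $a_nb_n$. In the setting of (iii), the rate $n^{-1+o(1)}$ therefore holds exactly when $\alpha+\beta\ge6$. The cases $c_1=c_2$ and $c_1+c_2\ge1$ are included.

The proof runs as follows. We fix the projection associated with $\mathbf X$ and compress it to the orthogonal complement of the rows of $\mathbf Y$, one row at a time. The spectral parameter moves along a line on which the resolvent is nearly a martingale. A row that would move the resolvent too far is rejected, at the cost of a rank one error. A large entry of a row matters only where the resolvent is already atypical, and this produces the product $a_nb_n$.

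Several ingredients come from earlier work. Following a resolvent along characteristics is the method of Huang and Landon (2019) and von Soosten and Warzel (2019). Shifting the spectral parameter after each added vector goes back to Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013). The limiting flow is that of free compression; see Shlyakhtenko and Tao (2022). The lower bound rests on the fact that diagonal entries can obstruct the freeness of permutation invariant matrices; see Male (2020) and Au et al. (2021).

# 2 Proof of Theorem 1

The proof has five steps. Throughout, $n$ is large, $N=n-1$ and $L=\log n$. The letter $M$ denotes constants independent of $n$, and $A\lesssim B$ means $A\le MB$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $n^Me^{-L^2}$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for the coordinate vectors. For an $n\times n$ matrix $B$, put

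$$d(B)=n^{-1/2}\Big(B_{jj}-\frac1n\operatorname{tr}B\Big)_{j\le n},\qquad V(B)=\|d(B)\|^2.\tag{2.1}$$

## 2.1 Step 1: Reduction to a fixed projection

For $c,t\in(0,1)$, let $x_0=ct+(1-c)(1-t)$ and $x_\pm=x_0\pm2\sqrt{ct(1-c)(1-t)}$. Let $\mu$ be the measure with density

$$\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi x(1-x)}\quad\text{on }(x_-,x_+),\tag{2.2}$$

an atom $(1-c-t)_+$ at $0$, and an atom $(c-t)_+$ at $1$. Its mass is $1-t$, and $\mu[1-r^2,1]=cW_{c,t}(r)$ for $0\le r<1$.

Given an orthogonal projection $P$ and a subspace $K$, let $\nu_K$ put mass $1/N$ at each eigenvalue of the compression of $P$ to $K$. Steps 2–4 prove the following statement.

**Proposition 1.** *Let $P$ be a nonrandom orthogonal projection of rank $p$ with $P\mathbf 1=0$. Let $y_1,\dots,y_q$ be i.i.d. unit vectors in $\mathbf 1^\perp$ with exchangeable coordinates, and let $b=\mathbb E\|y_1\|_4^4$. Suppose that $c=p/N$ and $t=q/N$ stay in a compact subset of $(0,1)$. Then, for $K=\{\mathbf 1,y_1,\dots,y_q\}^\perp$, w.o.p.*

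$$\sup_x\big|(\nu_K-\mu)(-\infty,x]\big|\lesssim\min\Big\{L^{160}\Big(\frac1n+b^2+bV(P)\Big),\ (b+n^{-1/2})^{2/3}\Big\}.\tag{2.3}$$

*The constants depend only on the compact set.*

We first deduce (1.5). Let $\mathbf P_x,\mathbf P_y$ project onto the row spaces of $\mathbf X,\mathbf Y$. The matrices $\mathbf S_{xy}$ and $\mathbf P_x\mathbf P_y\mathbf P_x$ have the same nonzero eigenvalues. For $r\ge0$, neither $p_1(1-F_n(r))$ nor $p_1(1-W_n(r))$ changes when $\mathbf X$ and $\mathbf Y$ are interchanged. We may therefore assume that $b_n\le a_n$.

Let $P$ and $Q$ project onto the spans of the $\hat x_i$ and of the $\hat y_i$. A row of $\mathbf X$ lies in a given $k$-dimensional subspace with probability at most $(\sup_u\mathbb P(X_{11}=u))^{n-k}$, because on that subspace some $k$ coordinates determine the others. Hence, w.o.p., $\mathbf 1$ and the rows of $\mathbf X$ are linearly independent.

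On this event the ranges of $P$ and $\mathbf P_x$ are hyperplanes in the same space of dimension $p_1+1$. The same reasoning applies to $\mathbf Y$. Thus w.o.p. $P$ and $Q$ have ranks $p_1$ and $p_2$, and

$$\operatorname{rank}(PQP-\mathbf P_x\mathbf P_y\mathbf P_x)\le6.$$

By interlacing, the eigenvalue counting functions of these two matrices differ by at most $6$.

Take $y_i=\hat y_i$, so that $K$ is the range of $J-Q$. The compression of $P$ to $K$ has the same nonzero eigenvalues as $P-PQP$. Consequently, w.o.p.,

$$p_1F_n(r)=N\nu_K[1-r^2,1]+O(1),\qquad0\le r<1.$$

The function $W_{c,t}(r)$ is locally Lipschitz in $(c,t)$, uniformly in $r$. This follows from Wachter's theorem and interlacing, since an extra Gaussian row changes a projection by rank one. Replacing $p_i/N$ by $p_i/n$ therefore costs $O(1/n)$.

Since $b_n^2\le\varepsilon_n$, applying Proposition 1 conditionally on $P$ gives (1.5), provided that

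$$V(P)\lesssim L^4a_n\quad\text{w.o.p.}\tag{2.4}$$

To prove (2.4), let $P^{(i)}$ be formed without $\hat x_i$, and let $\Pi=J-P^{(i)}$. Then $P=P^{(i)}+u_iu_i^T$, where $u_i=\Pi\hat x_i/\|\Pi\hat x_i\|$, or $u_i=0$ if $\Pi\hat x_i=0$.

Condition on $\Pi$. By Lemma 2(i), $\|\Pi\hat x_i\|^2$ has mean at least $1-p_1/N$ and variance $O(a_n)$. By Lemma 2(ii), $\|\Pi\hat x_i\|_4^4$ has mean $O(a_n)$. Chebyshev's inequality and $\|u_i\|_4\le1$ now give $\mathbb E(\|u_i\|_4^4\mid\Pi)\lesssim a_n$.

The Doob martingale of $\sqrt n\,d(P)$ with respect to the rows thus has increments of norm at most $2$, with conditional second moments $O(a_n)$. It starts at $0$ by exchangeability. Lemma 1 with $B=2\sqrt{na_n}$ yields (2.4).

## 2.2 Step 2: Choosing the characteristic line

We now work in the setting of Proposition 1. Put

$$g_0(\omega)=\frac c{1-\omega}-\frac{1-c}\omega,\qquad u=\omega-1+c.$$

Then $1/g_0=\omega(1-\omega)/u=-u+2c-1+c(1-c)/u$, and

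$$z=\omega+\frac t{g_0(\omega)}=x_0+(1-t)u+\frac{tc(1-c)}u\tag{2.5}$$

maps $\{\Im u>0,\ |u|^2>tc(1-c)/(1-t)\}$ conformally onto $\mathbb C^+$. Its inverse $\omega(z)$ is given by

$$u=\frac{z-x_0+f(z)}{2(1-t)},\qquad f(z)=\sqrt{(z-x_-)(z-x_+)},\quad\Im f>0.$$

The function $m_\mu(z)=g_0(\omega(z))=t/(z-\omega(z))$ maps $\mathbb C^+$ into itself and behaves like $-(1-t)/z$ at infinity. For $x\in(x_-,x_+)$ we have $|x-\omega(x)|^2=tx(1-x)/(1-t)$, so $\Im m_\mu(x)/\pi$ equals (2.2). The only possible poles are $0$ and $1$, with residues $-(1-c-t)_+$ and $-(c-t)_+$. Hence $m_\mu$ is the Stieltjes transform of $\mu$.

With principal arguments and $\omega=\omega(z)$, we also have

$$\int\arg(\lambda-z)\,d\mu(\lambda)=c\arg(1-\omega)+(1-c)\arg(-\omega)+t\arg g_0(\omega).\tag{2.6}$$

Indeed, if $\arg$ is replaced by $\log$, both sides have $\omega$-derivative $-g_0+tg_0'/g_0$, and the two sides of (2.6) agree at $i\infty$.

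Let $\rho(z)=\Im m_\mu(z)/|m_\mu(z)|$. We claim that

$$\rho(x+i\eta)\gtrsim\rho(x),\qquad x\in(x_-,x_+),\quad0<\eta\le1.\tag{2.7}$$

In this region $|u|\asymp1$, so the formula for $1/g_0$ gives $1/\rho\asymp|\omega(1-\omega)|/\Im\omega$. For $z=x+i\eta$ we have $\Re f(z)^2\le-|f(x)|^2$, whence $\Im f(z)\ge\max\{|\Re f(z)|,|f(x)|\}$. It follows that $\Im\omega(z)\ge\Im\omega(x)$ and $|\omega(z)-\omega(x)|\le3\Im\omega(z)$. These two inequalities give (2.7).

Fix a sufficiently small constant $\gamma_0$, and let $\delta,\gamma$ satisfy

$$L^2/n\le\delta\le\gamma\le\gamma_0,\qquad\gamma\ge\delta\ell^3,\qquad\ell:=\log(1/\delta).\tag{2.8}$$

Call $x\in(x_-,x_+)$ *good* if $\rho(x+i\eta)^2\ge\gamma$ for all $\eta\in(0,1]$. The density (2.2) equals $2t(1-t)\rho(x)^2/(\pi|f(x)|)$, and $\int_{x_-}^{x_+}dx/|f(x)|=\pi$. By (2.7), the points of $(x_-,x_+)$ that are not good have $\mu$-measure $O(\gamma)$.

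To bound the left side of (2.3) by $O(\gamma)$, it suffices to prove that for each good $x$, w.o.p.,

$$\big|(\nu_K-\mu)(-\infty,x]\big|\lesssim\gamma,\qquad\dim K=N-q+O(N\gamma).\tag{2.9}$$

Indeed, at most $n$ good points cut $(0,1)$ into intervals of $\mu$-measure $O(\gamma)$. Counting dimensions gives $\nu_K\{0\}\ge\mu\{0\}$ and $\nu_K\{1\}\ge\mu\{1\}$. A union bound and monotonicity then cover every $x$.

Fix a good $x$. By continuity there is $\eta_*\in(0,1]$ with $\eta_*\Im m_\mu(x+i\eta_*)=\gamma$. Let $\omega=\omega(x+i\eta_*)$ and define

$$g=\frac{g_0(\omega)}{|g_0(\omega)|},\qquad\rho=\Im g,\qquad h=\frac1{Ng},\qquad z_k=|g_0(\omega)|\,\omega+kh\quad(0\le k\le q).$$

By (2.5), $z_q=|g_0(\omega)|(x+i\eta_*)$. Put

$$\eta_k=\Im z_k,\qquad\tau_k=\frac\rho{N\eta_k},\qquad\sigma_k^2=\frac{\delta\rho}{\eta_k}=N\delta\tau_k.$$

We have $\eta_{k+1}=(1-\tau_k)\eta_k$, $\rho\eta_q=\gamma$ and $\rho^2\ge\gamma$. Therefore

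$$\frac\gamma\rho\le\eta_k\le2\rho,\qquad\sum_{k<q}\tau_k\le\log\frac{\eta_0}{\eta_q}\le\ell,\qquad\eta_k\sigma_k\ge\sqrt{\delta\gamma},\qquad\frac{\sigma_k}\rho\le\sqrt{\frac\delta\gamma}\le\ell^{-3/2}.\tag{2.10}$$

In particular $1/(N\eta_k)\le\sigma_k$, and $|h|\le\eta_k/100$ because $\gamma_0$ is small.

## 2.3 Step 3: Adding the rows one at a time

For a subspace $K'\subset\mathbf 1^\perp$, let $G_{K'}(\zeta)$ be the resolvent of the compression of $|g_0(\omega)|P$ to $K'$, extended by zero. This matrix is symmetric and normal, annihilates $\mathbf 1$, and satisfies

$$\|G_{K'}(\zeta)\|\le1/\Im\zeta,\qquad\Im\zeta\,\|G_{K'}(\zeta)v\|^2=\Im\,v^TG_{K'}(\zeta)v\quad(v\in\mathbb R^n).\tag{2.11}$$

We construct subspaces $K_0=\mathbf 1^\perp\supset K_1\supset\dots\supset K_q$, and set $G_k=G_{K_k}(z_k)$ and $m_k=N^{-1}\operatorname{tr}G_k$. Initially

$$G_0=g\Big(J+\frac{P-cJ}u\Big),\qquad m_0=g,\qquad\|G_0\|\lesssim1.\tag{2.12}$$

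Let $\mathbb E_k,\mathbb P_k,\operatorname{Var}_k$ denote conditioning on $y_1,\dots,y_k$. Within step $k$ we drop the index from $G_k,m_k,z_k,\eta_k,\tau_k,\sigma_k$, and write

$$y=y_{k+1},\qquad s=y^TGy,\qquad s'=y^TG^2y,\qquad m'=N^{-1}\operatorname{tr}G^2.$$

The coordinates of $y$ are denoted by $y(j)$. Lemma 2(i) gives $\mathbb E_ks=m$ and $\mathbb E_ks'=m'$. From (2.11), $\eta|s'|\le\Im s$ and $\eta|m'|\le\Im m$.

Let $R_k$ be an event determined by $y_1,\dots,y_{k+1}$, to be chosen in Step 4. We *accept* $y$ if $|s-g|\le1/2$ and $R_k$ does not occur. In that case $K_{k+1}=K_k\cap y^\perp$; otherwise $K_{k+1}=K_k$. Let $\chi$ be the indicator of acceptance. Terms multiplied by $\chi$ are read as zero on rejection.

Write $G(\zeta)=G_{K_k}(\zeta)$. The Schur complement formula gives $G_{K_{k+1}}(\zeta)=G(\zeta)-D(\zeta)$, where

$$D(\zeta)=\chi\,\frac{G(\zeta)yy^TG(\zeta)}{y^TG(\zeta)y}.$$

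For $|\zeta-z|\le\eta/10$ and real vectors $v,v'$, the resolvent identity gives

$$\|G(\zeta)v\|\le2\|Gv\|,\qquad|v^T(G(\zeta)-G)v'|\le2|\zeta-z|\,\|Gv\|\,\|Gv'\|.\tag{2.13}$$

On acceptance we therefore have $\|Gy\|^2\le3/(2\eta)$, and $|y^TG(\zeta)y|\ge2/5$ throughout this disc. Define

$$\Delta(\zeta)=G(\zeta+h)-D(\zeta+h)-G(\zeta)=hG(\zeta)^2-D(\zeta)+U(\zeta),\tag{2.14}$$

where $U(\zeta)=h^2G(\zeta)^2G(\zeta+h)-D(\zeta+h)+D(\zeta)$. Then $G_{k+1}-G_k=\Delta(z)$ and $G_{k+1}^2-G_k^2=\Delta'(z)$.

Consider the condition

$$\operatorname{Var}_k(s)+\eta_k^2\operatorname{Var}_k(s')+\mathbb P_k(R_k)\le\sigma_k^2.\tag{H$_k$}$$

**Proposition 2.** *Under (2.8), the following holds w.o.p. Whenever $k\le q$ and $(\mathrm H_i)$ holds for all $i<k$, we have $|m_k-g|\le\sigma_k$. If $(\mathrm H_i)$ holds for all $i<q$, then (2.9) holds.*

*Proof.* Let $T$ be the first $k<q$ at which $(\mathrm H_k)$ or $|m_k-g|\le\sigma_k$ fails, with $T=q$ if there is none. Fix $k<T$ and put

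$$\Theta=|s-m|+\eta|s'-m'|+1_{R_k}+\sigma.$$

By (2.10) and the definition of $T$,

$$\mathbb E_k\Theta^2\lesssim\sigma^2,\qquad|s-g|\le\Theta,\qquad1-\chi\le2\Theta,\qquad\frac{\rho+\Im s}{N\eta}\lesssim\Theta^2.\tag{2.15}$$

Call a variable $\xi$ *admissible* if $|\xi|\lesssim1$ and $\xi=\xi^0+O(\Theta^2)$, where $\mathbb E_k\xi^0=0$ and $|\xi^0|\lesssim\Theta$. Then $|\xi|\lesssim\Theta$, and so $|\mathbb E_k\xi|+\mathbb E_k|\xi|^2\lesssim\sigma^2$. We identify three admissible variables.

*Rejections.* The variable $1-\chi\le4\Theta^2$ is admissible.

*The trace.* On the disc in (2.13), $|\operatorname{tr}D(\zeta)|\lesssim\chi\Im s/\eta$. Cauchy's estimate gives

$$\eta|\operatorname{tr}U(z)|\lesssim\frac{\rho+\chi\Im s}{N\eta}\lesssim\min(1,\Theta^2).$$

The bounded variable $\xi=\eta\,(m'/m-\chi s'/s+\operatorname{tr}U(z))$ thus satisfies

$$\xi=-\frac{\eta(s'-m')}m+\frac{\eta m'(s-m)}{m^2}+O(\Theta^2).$$

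On acceptance this is Taylor's formula, and on rejection it holds because $\Theta\ge1/2$. So $\xi$ is admissible. Taking the trace in (2.14) shows that $Z_k=N\eta_k(m_k-g)$ obeys

$$Z_{k+1}=(1-\tau)\Big(1+\frac{m'}{Ngm}\Big)Z_k+(1-\tau)\xi.$$

Here $|m'|/(N|m|)\le\tau(1+\sigma/\rho)/(1-\sigma)\le\tau(1+3/\ell)$. The coefficient of $Z_k$ therefore has modulus at most $1+3\tau_k/\ell$, and the product of these bounds is at most $e^3$.

*The argument of the determinant.* Let $A_k=\sum_\lambda\arg(\lambda-z_k)$, summed over the eigenvalues of the compression of $|g_0(\omega)|P$ to $K_k$. At fixed $z$, accepting $y$ changes this sum by $\arg s$. This follows from Cramer's rule, with the branch fixed by letting $z\to i\infty$. Moving $z$ to $z+h$ then gives, with $\tilde G=G-D(z)$,

$$A_{k+1}-A_k=\chi\arg s-\Im(h\operatorname{tr}\tilde G)+O(|h|^2\|\tilde G\|_F^2).$$

Now $\operatorname{tr}\tilde G=Nm-\chi s'/s$ and $\|\tilde G\|_F^2=\Im\operatorname{tr}\tilde G/\eta$. On acceptance, $\arg s=\arg g+\Im(s/g)+O(\Theta^2)$. Using (2.15), in both cases we obtain

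$$A_{k+1}-A_k-\arg g=\Im\frac{s-m}g+O(\Theta^2).$$

The left side is bounded, so it is admissible.

We have $\sum_k\sigma_k^2\le N\delta\ell$ and $L^2\lesssim N\delta$. Apply Lemma 1 with $B\asymp1$ to the three processes stopped at $T$. It gives, w.o.p.,

$$\#\{\text{rejections before }T\}+N\eta_T|m_T-g|+|A_T-A_0-T\arg g|\lesssim N\delta\ell.\tag{2.16}$$

Since $\eta_T\sigma_T\ge\delta\ell^{3/2}$ and $\ell$ is large, $|m_T-g|\le\sigma_T$. This proves the first assertion.

If all the $(\mathrm H_i)$ hold, then $T=q$. By (2.6) and (2.16), the integrals of $\arg(\lambda-x-i\eta_*)$ against $\nu_{K_q}$ and $\mu$ differ by $O(\delta\ell)$. The Stieltjes transforms of these measures at $x+i\eta_*$, multiplied by $\eta_*$, are $\eta_qm_q$ and $\eta_qg$. These differ by at most $\gamma$, and $\Im(\eta_qg)=\gamma$. Lemma 4 now gives the first part of (2.9) with $K_q$ in place of $K$.

Finally, $K\subset K_q$, and both $\dim K_q-\dim K$ and $\dim K_q-(N-q)$ are at most the number of rejections. Interlacing and (2.16) give (2.9). ∎

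## 2.4 Step 4: Controlling the entries of the resolvent

The second bound in (2.3) needs no control of individual entries. Take $R_k=\emptyset$, $\delta=M_1(b+n^{-1/2})$ and $\gamma=\delta^{2/3}$, where $M_1$ is a large constant. If $\gamma>\gamma_0$ the bound is trivial, and otherwise (2.8) holds. If $|m-g|\le\sigma$, then Lemma 2(i) and $V(B)\le\|B\|_F^2/n$ give

$$\operatorname{Var}_k(s)+\eta^2\operatorname{Var}_k(s')\lesssim b\|G\|_F^2/n\lesssim b\rho/\eta.$$

So $(\mathrm H_k)$ holds. Induction on $k$ in Proposition 2 proves (2.9).

For the first bound in (2.3), put

$$\delta_0=\frac1n+b^2+bV(P),\qquad\kappa=\frac{\delta_0}b,\qquad\delta=L^{80}\delta_0,\qquad\gamma=L^{160}\delta_0.$$

Again we may assume $\gamma\le\gamma_0$, so that (2.8) holds. From $b^2\le\delta_0$, $\rho^2\ge\gamma$ and (2.10),

$$b\le L^{-80}\rho,\quad\sigma\le L^{-40}\rho,\quad n\eta\rho\ge L^{160},\quad b+\frac1{n\eta}\lesssim L^{-40}\sigma,\quad\max\Big\{b,\,V(P),\,\delta,\,\frac1{n\rho}\Big\}\le\kappa.\tag{2.17}$$

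Choose

$$R_k=\{\|G_ky_{k+1}\|_\infty>\|G_0\|+2\}.$$

Say that the index $j$ is *hit* at step $k$ if $y$ is accepted and $|(Gy)_j|>L^{-9}$. Let $S_k$ be the set of indices hit before step $k$. We propagate the following four bounds.

**(A)** $\max_{i,j}|(G_k)_{ij}|\le L^3$.

**(B)** $|(G_k-G_0)_{ij}|\le L^{-6}$ for all $i$ and all $j\notin S_k$.

**(C)** $|S_k|\le L^{49}n\kappa\rho/\eta_k$.

**(D)** $\|d(G_k)\|+\eta_k\|d(G_k^2)\|\le L^6(\kappa\rho/\eta_k)^{1/2}$.

Now let $T$ be the first $k<q$ at which one of (A)–(D), or $|m_k-g|\le\sigma_k$, fails, with $T=q$ if there is none. Fix $k<T$ and put $I_j=\Im G_{jj}=\eta\|Ge_j\|^2$. Then

$$I_j\le L^3,\qquad\frac1n\sum_jI_j\lesssim\rho,\qquad\frac1n\sum_jI_j^2\lesssim\rho^2+L^{12}\kappa\rho/\eta.\tag{2.18}$$

*Verification of $(\mathrm H_k)$.* Let $y^\theta$ be obtained from $y$ by replacing the coordinates of modulus greater than $\theta$ with zero. Since $G\mathbf 1=0$, Lemma 3 applies to each row of $G$. Outside an event $\Omega$ with $\mathbb P_k(\Omega)\le n^{-10}$, it gives

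$$\|Gy^\theta\|_\infty\lesssim L^{5/2}(n\eta)^{-1/2}+L^5\theta\lesssim L^5\theta\qquad\text{for }\theta=L^{-6}\text{ and }\theta=L^{-15}.$$

First take $\theta=L^{-6}$, so that $\|y-y^\theta\|_1\le L^6$. If the support of $y-y^\theta$ avoids $S_k$, then (B) gives $\|G(y-y^\theta)\|_\infty\le\|G_0\|+1$. Hence

$$1_{R_k}\le L^{24}\sum_{j\in S_k}y(j)^4+1_\Omega.\tag{2.19}$$

By (C), $\mathbb P_k(R_k)\lesssim L^{73}\delta_0\rho/\eta$. By (D) and Lemma 2(i), the two variance terms in $(\mathrm H_k)$ are $O(L^{12}\delta_0\rho/\eta)$. As $\sigma^2=L^{80}\delta_0\rho/\eta$, condition $(\mathrm H_k)$ holds, and so does (2.15).

Next take $\theta=L^{-15}$. Outside $\Omega$, a hit at $j$ forces $|(G(y-y^\theta))_j|>L^{-9}/2$. By Lemma 3, this variable has second moment at most $2\|Ge_j\|^2b/(n\theta^2)$. Therefore

$$\mathbb P_k(j\text{ is hit})\lesssim L^{48}\frac{bI_j}{n\eta}+n^{-10}.\tag{2.20}$$

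*The increments.* Both $G$ and $\eta G^2$ have entries bounded by $L^3$ and columns of squared norm at most $L^3/\eta$. Also $\mathbb E\,y(l)^2\|y\|_4^4=b/n$ by exchangeability. Lemma 2(iii), (2.17) and (2.19) thus give $\mathbb E_k[y(l)^2\Theta]\lesssim\sigma/n$ for every $l$. By Lemma 2(iv),

$$\|\mathbb E_k[\varphi\,yy^T]\|\lesssim\sigma/n\qquad\text{whenever }|\varphi|\lesssim\Theta.$$

By (2.15), this bound applies to both of the matrices

$$\Phi=\mathbb E_k\Big[\Big(\frac1g-\frac\chi s\Big)yy^T\Big],\qquad\Psi=\mathbb E_k\Big[\eta\Big(\frac{\chi s'}{s^2}-\frac{m'}{g^2}\Big)yy^T\Big].$$

Define

$$\Gamma_1=\Delta(z),\qquad\Gamma_2=\eta\Delta'(z)-\frac{\eta m'}{Ng^2}G^2.$$

From (2.14) and $\mathbb E\,yy^T=J/N$,

$$\mathbb E_k\Gamma_1=G\Phi G+\mathbb E_kU(z),\qquad\mathbb E_k\Gamma_2=\eta G^2\Phi G+\eta G\Phi G^2+G\Psi G+\eta\,\mathbb E_kU'(z).$$

On the disc in (2.13), $\mathbb E_k|D(\zeta)_{ij}|\lesssim\sqrt{I_iI_j}/(n\eta)$. Cauchy's formula then gives $\mathbb E_k|U(\zeta)_{ij}|\lesssim\sqrt{I_iI_j}/(n\eta)^2$ for $|\zeta-z|\le\eta/20$, and hence the same bound for $\eta U'(z)$. For $\Gamma=\Gamma_1$ and $\Gamma=\Gamma_2$ we conclude that

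$$|\mathbb E_k\Gamma_{ij}|\lesssim\tau\,\frac\sigma\rho\sqrt{I_iI_j}.\tag{2.21}$$

For the size of the increments, use the first expression in (2.14). By (2.13) we have the following bounds on the disc.

- The entries of $G(\zeta)$ are $O(L^3)$.
- For $|\zeta-z|\le\eta/20$, the $(i,j)$ entry of $G(\zeta+h)-G(\zeta)$ is $O(\sqrt{I_iI_j}/(n\eta))$. So is that of $\eta m'G^2/N$.
- On acceptance, $\|G(\zeta)y\|_\infty\lesssim L^{3/2}$ and $\|G(\zeta)y\|\lesssim\eta^{-1/2}$.

Apply Lemma 2(ii) to the entries of $D(\zeta+h)$, and pass from $\Delta(\zeta)$ to $\eta\Delta'(z)$ by Cauchy's formula. For both choices of $\Gamma$ this yields

$$\mathbb E_k|\Gamma_{ij}|^2\lesssim\frac{I_iI_j}{(n\eta)^2}+L^6\frac{bI_j}{n\eta},\qquad\|d(\Gamma)\|\lesssim\frac{L^2}{\sqrt{n\eta}}.\tag{2.22}$$

On acceptance, $\|Gy\|_\infty\lesssim1$ and $\|G(z+h)y-Gy\|_\infty\lesssim L^{3/2}/(n\eta)$. Hence also

$$|(\Gamma_1)_{ij}|\lesssim\chi|(Gy)_j|+\frac{L^3}{n\eta}\lesssim1.\tag{2.23}$$

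We now show that (A)–(D) hold w.o.p. at time $T$. All processes below are stopped at $T$.

*Bounds (A) and (B).* Since $\sum_k\tau_k\le L$, (2.17), (2.18) and (2.20)–(2.22) give

$$\sum_{k<T}|\mathbb E_k(\Gamma_1)_{ij}|\lesssim L^{-36},\qquad\sum_{k<T}\mathbb E_k|(\Gamma_1)_{ij}|^2\lesssim L^{-70},\qquad\sum_{k<T}\mathbb P_k(j\text{ is hit})\lesssim L^{-28}.$$

Lemma 1 with $B\asymp1$ gives $|(G_T-G_0)_{ij}|\lesssim L^2$, which proves (A).

Next multiply each increment $(\Gamma_1)_{ij}$ by the indicator that $j$ is not hit at that step. By (2.23), the new increments are $O(L^{-9})$, and their conditional means change by $O(L^{-28})$ in total. Lemma 1 with $B\asymp L^{-9}$ bounds their sum by $O(L^{-7})$. For $j\notin S_T$ this sum is $(G_T-G_0)_{ij}$, which proves (B).

*Bound (C).* At most $\chi L^{18}\|Gy\|^2\lesssim L^{18}/\eta$ indices are hit in one step. By (2.20), the expected number is $O(L^{48}b\rho/\eta)$. Thus $Z_k=\eta_k|S_k|/\rho$ satisfies $Z_{k+1}=(1-\tau)Z_k+\xi$, where $0\le\xi\lesssim L^{18}/\rho$ and $\mathbb E_k\xi\lesssim L^{48}b$. Lemma 1 and (2.17) give

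$$Z_T\lesssim L^{48}nb+L^{20}/\rho\lesssim L^{48}n\kappa,$$

which proves (C).

*Bound (D).* Let $Z_k^{(1)}=(\eta_k/\rho)^{1/2}d(G_k)$ and $Z_k^{(2)}=(\eta_k/\rho)^{1/2}\eta_kd(G_k^2)$. With $\xi^{(r)}=(\eta/\rho)^{1/2}d(\Gamma_r)$,

$$Z_{k+1}^{(1)}=(1-\tau)^{1/2}\big(Z_k^{(1)}+\xi^{(1)}\big),\qquad Z_{k+1}^{(2)}=(1-\tau)^{3/2}\Big[\Big(1+\frac{m'}{Ng^2}\Big)Z_k^{(2)}+\xi^{(2)}\Big].$$

Since $|m'|/N\le3\tau/2$, the coefficient of $Z_k^{(r)}$ has modulus at most one in both cases. By (2.12), $G_0$ and $G_0^2$ are linear combinations of $J$ and $P$ with bounded coefficients. As $d(J)=0$, we get $\|Z_0^{(r)}\|\lesssim\sqrt\kappa$. From (2.17), (2.18), (2.21) and (2.22),

$$\|\xi^{(r)}\|\lesssim\frac{L^2}{\sqrt{n\rho}}\le L^2\sqrt\kappa,\qquad\|\mathbb E_k\xi^{(r)}\|\lesssim\tau\big(\sqrt\delta+L^{-34}\sqrt\kappa\big)\lesssim\tau\sqrt\kappa,$$

$$\mathbb E_k\|\xi^{(r)}\|^2\lesssim\tau\Big(\frac1n+\frac{L^{12}\kappa}{n\eta\rho}+L^6b\Big)\lesssim\tau L^6\kappa.$$

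Lemma 1 with $B\asymp L^2\sqrt\kappa$ gives $\|Z_T^{(r)}\|\lesssim L^5\sqrt\kappa$, which proves (D).

Since $(\mathrm H_k)$ holds for $k<T$, Proposition 2 also gives $|m_T-g|\le\sigma_T$ w.o.p. Hence $T=q$ w.o.p., and Proposition 2 yields (2.9). This proves Proposition 1, and with it (1.5).

## 2.5 Step 5: The lower bound

The function $F_n$ has at most $p_1$ jumps, and the continuous part of $W_n$ has mass bounded away from zero. So $F_n$ is constant on some open interval of $W_n$-mass at least $1/(Mn)$. Thus $\|F_n-W_n\|\gtrsim1/n$ always.

It remains to treat the case $a_nb_n\ge M_2/n$, where $M_2$ is a large constant. Then $a_n,b_n\ge M_2/n$. Let $P,Q$ be as in Step 1. We first show that

$$\mathbb EV(P)\gtrsim a_n,\qquad\mathbb EV(Q)\gtrsim b_n.\tag{2.24}$$

Put $D_j=\sum_{i\le p_1}(\hat x_i(j)^2-1/n)$. Then $\sum_jD_j=0$ and $\sum_j\mathbb ED_j^2\le p_1a_n$. Use the decomposition $P=P^{(1)}+u_1u_1^T$, with $\Pi=J-P^{(1)}$. Since $P^{(1)}$ is independent of $\hat x_1$ and $\|\Pi\hat x_1\|\le1$,

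$$\mathbb E\sum_jP_{jj}D_j=p_1\,\mathbb E\sum_ju_1(j)^2\Big(\hat x_1(j)^2-\frac1n\Big)\ge p_1\Big(\mathbb E\sum_j(\Pi\hat x_1)_j^2\,\hat x_1(j)^2-\frac1n\Big).$$

By exchangeability, $\mathbb E\Pi=\theta J$ with $\theta\ge1-p_1/N$. Jensen's inequality, given $\hat x_1$, bounds the right side below by $p_1(\theta^2a_n-1/n)\gtrsim p_1a_n$. By the Cauchy–Schwarz inequality, the left side is at most $(n\,\mathbb EV(P))^{1/2}(p_1a_n)^{1/2}$. This proves (2.24) for $P$, and the proof for $Q$ is the same.

The law of $Q$ is invariant under permutations of the coordinates. We may therefore fix $P$ and $Q$ and average over a uniform permutation applied to $Q$. Denote this average by $\mathbb E'$. Put

$$c=\operatorname{tr}P/N,\qquad t=\operatorname{tr}Q/N,\qquad A=P-cJ,\qquad B=Q-tJ.$$

Then $\mathbb E'B=0$ and $\mathbb E'B^2=t(1-t)J$. Expanding the product gives

$$\mathbb E'\operatorname{tr}(PQ)^2=Nct(c+t-ct)+\sum_{i,j,k,l}A_{ij}A_{kl}\,\mathbb E'B_{jk}B_{li}.$$

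Group the quadruples by their pattern of coincidences. A pattern with $r$ distinct indices contributes

$$\frac{\big(\sum A_{ij}A_{kl}\big)\big(\sum B_{jk}B_{li}\big)}{n(n-1)\cdots(n-r+1)},$$

where both sums run over the quadruples with exactly that pattern.

Each of these sums is $O(n)$. By inclusion–exclusion it is enough to check this for sums in which only equalities are imposed. Such a sum for $A$ vanishes if some index is unmatched, because $A\mathbf 1=0$. Otherwise it equals $(\operatorname{tr}A)^2=0$, $\operatorname{tr}A^2$ or $\sum_jA_{jj}^2$. The same holds for $B$.

The patterns with $r\ge2$ thus contribute $O(1)$, while $r=1$ contributes $nV(P)V(Q)$. Expanding $m_\mu$ at infinity gives the known moment $c\int r^4\,dW_{c,t}=ct(c+t-ct)$. Taking expectations and using the rank comparison of Step 1, we obtain

$$\frac{p_1}n\,\mathbb E\int r^4\,d(F_n-W_n)=\mathbb EV(P)\,\mathbb EV(Q)+O(1/n).\tag{2.25}$$

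Integration by parts bounds the left side by $\mathbb E\|F_n-W_n\|$. For $M_2$ large, (2.24) and (2.25) give (1.6). The proof of Theorem 1 is complete. ∎

# 3 Conclusion

For two independent arrays with non-degenerate i.i.d. entries and proportional dimensions, the expected error in Wachter's law has order $1/n+a_nb_n$ up to a power of $\log n$. Heavy tails in one set of variables are therefore offset by light tails in the other. We have made no effort to reduce the exponent $165$, and the exact logarithmic factor is not determined here. Identity (2.25) also exhibits a bias in the linear statistic $\sum_ir_i^4$, which a central limit theorem for heavy-tailed data would have to take into account.

# 4 Appendix

The first lemma is a variant of the martingale inequalities of Pinelis (1994). It is applied to stopped processes by taking $w_k=1$ and $\xi_k=0$ from the stopping time on.

**Lemma 1.** *Let $Z_k$ be an adapted process in a finite-dimensional Euclidean space, with $Z_0$ nonrandom and $Z_{k+1}=w_kZ_k+\xi_k$. Suppose that the scalar $w_k$ is known at time $k$ and that $|w_k|\le\bar w_k$, where the $\bar w_k\ge1$ are nonrandom and $\prod_k\bar w_k\le e^3$. Suppose also that, for nonrandom $B$ and $C$,*

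$$\|\xi_k\|\le B,\qquad\sum_k\big(\|\mathbb E_k\xi_k\|+B^{-1}\mathbb E_k\|\xi_k\|^2\big)\le C.$$

*Then $\max_k\|Z_k\|\lesssim\|Z_0\|+C+L^2B$ with probability at least $1-e^{-L^2}$. The implied constant is absolute.*

*Proof.* After dividing $Z_k$ by $B\prod_{i<k}\bar w_i$, we may assume that $B=1$ and $|w_k|\le1$. The function $\phi(Z)=(1+\|Z\|^2)^{1/2}$ has gradient and Hessian of norm at most one. Hence

$$\phi(Z_{k+1})-\phi(Z_k)\le v_k:=\langle\nabla\phi(w_kZ_k),\xi_k\rangle+\|\xi_k\|^2/2.$$

Since $|v_k|\le\frac32\|\xi_k\|\le\frac32$, we have $e^{v_k}\le1+v_k+v_k^2$. It follows that

$$\exp\Big\{\phi(Z_k)-3\sum_{i<k}\big(\|\mathbb E_i\xi_i\|+\mathbb E_i\|\xi_i\|^2\big)\Big\}$$

is a supermartingale. The maximal inequality gives the result. ∎

**Lemma 2.** *Let $y=(y_1,\dots,y_n)^T$ be a random unit vector in $\mathbf 1^\perp$ with exchangeable coordinates, and let $b=\mathbb E\|y\|_4^4$. Let $B$ be a complex symmetric matrix, and let $u,v\in\mathbb C^n$.*

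*(i) $\mathbb E\,yy^T=J/N$ and $\operatorname{Var}(y^TBy)\lesssim bV(B)+\|B\|_F^2/n^2$.*

*(ii) $\mathbb E|u^Ty|^2|v^Ty|^2\lesssim(b/n)\sum_j|u_jv_j|^2+\|u\|^2\|v\|^2/n^2$.*

*(iii) If $|B_{ij}|\le H$ for all $i,j$, where $H\ge1$, then for every $l$,*

$$n\,\mathbb E\,y_l^2\,|y^TBy-\mathbb E\,y^TBy|\lesssim\operatorname{Var}(y^TBy)^{1/2}+bH^2+n^{-1}\max_j\|Be_j\|^2.$$

*(iv) For any square integrable complex random variable $\varphi$,*

$$\|\mathbb E\,\varphi\,yy^T\|\lesssim n^{-1}(\mathbb E|\varphi|^2)^{1/2}+\max_l\mathbb E\,y_l^2|\varphi|.$$

*Proof.* (i) The matrix $\mathbb E\,yy^T$ is permutation invariant, annihilates $\mathbf 1$ and has trace one, so it equals $J/N$. For the diagonal part of the form,

$$\mathbb E\Big|\sum_j\Big(B_{jj}-\frac1n\operatorname{tr}B\Big)y_j^2\Big|^2=nV(B)\big(\mathbb Ey_1^4-\mathbb Ey_1^2y_2^2\big)\le bV(B).$$

The identities $\sum_jy_j^2=1$ and $\sum_jy_j=0$ give, in turn,

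$$\mathbb Ey_1^2y_2^2=O(n^{-2}),\quad\mathbb Ey_1^3y_2=O(n^{-2}),\quad\mathbb Ey_1^2y_2y_3=O(n^{-3}),\quad\mathbb Ey_1y_2y_3y_4=O(n^{-4}).$$

Moreover $\sum_{i,j,k}|B_{ij}B_{ik}|\le n\|B\|_F^2$ and $(\sum_{i,j}|B_{ij}|)^2\le n^2\|B\|_F^2$. Expanding the square therefore gives

$$\mathbb E\Big|\sum_{i\ne j}B_{ij}y_iy_j\Big|^2\lesssim\|B\|_F^2/n^2.\tag{4.1}$$

(ii) Apply (i) to $B=(uv^T+vu^T)/2$, and note that $|\mathbb E\,y^TBy|\le\|u\|\|v\|/N$.

(iii) Let $\psi(y)=|y^TBy-\mathbb E\,y^TBy|$. Interchanging coordinates $l$ and $j$ turns $y$ into $y^{lj}=y+(y_j-y_l)(e_l-e_j)$. By exchangeability, $n\,\mathbb E\,y_l^2\psi(y)=\sum_j\mathbb E\,y_j^2\psi(y^{lj})$. Also

$$\psi(y^{lj})\le\psi(y)+|(e_l-e_j)^TBy|^2+5H(y_j-y_l)^2.$$

Multiply by $y_j^2$, sum over $j$ and take expectations. The first term gives $\mathbb E\psi\le\operatorname{Var}(y^TBy)^{1/2}$, and the last gives $O(bH)$. For the middle term use (ii) with $u=e_j$ and $v=B(e_l-e_j)$.

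(iv) By (4.1), the Cauchy–Schwarz inequality and duality, the off-diagonal part of $\mathbb E\,\varphi\,yy^T$ has Frobenius norm $O(n^{-1}(\mathbb E|\varphi|^2)^{1/2})$. The diagonal part has norm at most $\max_l\mathbb E\,y_l^2|\varphi|$. ∎

**Lemma 3.** *Let $v\in\mathbb R^n$ have exchangeable coordinates, and let $u\in\mathbb C^n$ be nonrandom with $\sum_ju_j=0$. Then $\mathbb E|u^Tv|^2\le2\|u\|^2\,\mathbb Ev_1^2$. If $\|v\|\le1$ and $\|v\|_\infty\le\theta$, then with probability at least $1-8e^{-L^2}$,*

$$|u^Tv|\lesssim L\|u\|/\sqrt n+L^2\theta\|u\|_\infty.$$

*Proof.* The second moment equals $\|u\|^2(\mathbb Ev_1^2-\mathbb Ev_1v_2)$, which gives the first bound.

For the second, condition on the unordered coordinates of $v$ and subtract their average. This leaves $u^Tv$ unchanged. Each coordinate now has mean zero, variance at most $1/n$ and modulus at most $2\theta$.

A uniformly permuted vector is negatively associated (Joag-Dev and Proschan (1983)). In particular, $\mathbb E\exp(\lambda\sum_jw_jv_j)\le\prod_j\mathbb E\exp(\lambda w_jv_j)$ for $w_j\ge0$ and real $\lambda$. Bernstein's inequality thus applies to $\sum_jw_jv_j$ as it does to independent summands. Apply it to the positive and negative parts of $\Re u$ and $\Im u$. ∎

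The next lemma is a form of the inversion formula of Pleijel (1963).

**Lemma 4.** *If $\nu$ is a finite measure on $\mathbb R$ with Stieltjes transform $m_\nu$, and $z=x+i\eta\in\mathbb C^+$, then*

$$\nu(-\infty,x]=-\frac1\pi\Big(\int\arg(\lambda-z)\,d\nu(\lambda)+\eta\,\Re m_\nu(z)\Big)+O\big(\eta\,\Im m_\nu(z)\big).$$

*Proof.* With $u=(\lambda-x)/\eta$, we have $\arg(\lambda-z)=\arctan u-\pi/2$. Integrate against $\nu$ the elementary bound

$$\Big|1_{\{u\le0\}}+\frac1\pi\Big(\arctan u-\frac\pi2+\frac u{1+u^2}\Big)\Big|\lesssim\frac1{1+u^2}.\qquad∎$$

Since $a_n$ is unchanged when the entries are shifted or rescaled, the last lemma covers every non-degenerate distribution of finite variance.

**Lemma 5.** *If $\mathbb EX_{11}=0$ and $\mathbb EX_{11}^2=1$, then $a_n\asymp\mathbb E\min(X_{11}^4/n,\,n)$, and $a_n\to0$. If moreover $\mathbb E|X_{11}|^\alpha<\infty$ with $\alpha\in[2,4]$, then $a_n\lesssim n^{1-\alpha/2}$. If instead $\mathbb P(|X_{11}|>u)\asymp u^{-\alpha}$ with $\alpha\in(2,4)$, then $a_n\asymp n^{1-\alpha/2}$.*

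*Proof.* Let $\bar X$ be the average of $X_{12},\dots,X_{1n}$. Put $S=\sum_{j\ge2}(X_{1j}-\bar X)^2$ and $D=X_{11}-\bar X$. We have $a_n=n\,\mathbb E\,\hat x_1(1)^4$, and $\hat x_1(1)^2\asymp D^2/(S+D^2)$ unless the row is constant.

Since $S\ge\frac12\sum_{1\le i\le(n-1)/2}(X_{1,2i}-X_{1,2i+1})^2$, we have $S\ge n/M$ outside an event of exponentially small probability. Also

$$\min(D^4/n^2,1)\lesssim\min(X_{11}^4/n^2,1)+\bar X^2/n.$$

This gives $a_n\lesssim\mathbb E\min(X_{11}^4/n,n)+1/n$, and the first term is at least of order $1/n$.

Conversely, the event $\{S\le4n,\ |\bar X|\le1\}$ is independent of $X_{11}$ and has probability at least $1/2$. On it, $|D|\ge|X_{11}|/2$ whenever $|X_{11}|\ge2$. The values $|X_{11}|<2$ contribute at most $16/n\le16a_n$ to $\mathbb E\min(X_{11}^4/n,n)$. This proves the reverse bound.

For the remaining claims, use $\min(u^4/n,n)\le n^{1-\alpha/2}|u|^\alpha$, dominated convergence when $\alpha=2$, and the identity

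$$\mathbb E\min(X_{11}^4/n,\,n)=\frac4n\int_0^{\sqrt n}u^3\,\mathbb P(|X_{11}|>u)\,du.\qquad∎$$
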